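# Optimal Confidence Bounds for Network Completion from Survey Samples

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider the task of reconstructing a network from the neighborhoods of $m$ random vertices. For a hypothesis of description length $L$ that agrees with the observations, Hanneke and Xing bound the fraction of mispredicted pairs by $O((L+\lambda)^2/m^2)$, with confidence $1-e^{-\lambda}$. We give an algorithm for which the bound is $O((L+\lambda\min\{m,L+\lambda\})/m^2)$, plus a constant multiple of the hypothesis's observed error rate. We prove that this is optimal up to a constant factor, jointly in all of these parameters. We also obtain the optimal rate for classes of given VC dimension, and an oracle inequality with leading constant arbitrarily close to one.

## 1 Introduction

Network data are often collected by asking a few individuals to list their contacts. A *survey* of a vertex reveals all of its neighbors, and *network completion* asks us to infer an $n$-vertex graph from $m$ surveys chosen uniformly without replacement.

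Hanneke and Xing (2009) proved a confidence bound for this task, in the style of Blum and Langford (2003), that holds for every true graph and every prior $p$. For a hypothesis $H$ with no observed mistakes, it guarantees at most $\frac12(n/m)^2(L+\lambda)^2$ mistakes, where $L=\ln(1/p(H))$ and the failure probability is $e^{-\lambda}$. We know of no later improvement at this level of generality. Here we reduce the dependence on $L$ from quadratic to linear. At fixed accuracy and confidence, the number of surveys needed drops from order $L$ to order $\sqrt L$.

Subsequent work on survey samples has treated low-rank random graph models (Li et al., 2023; Chan & Li, 2023). Optimal bounds are known for independent examples (Aden-Ali et al., 2023; Mathiasen et al., 2026), but applying them to one pair per survey gives error rates of order $1/m$ at best. Coregliano and Malliaris (2025) encounter a capacity threshold of order $m^2$ in a related problem, where the goal is to recover randomly erased entries *inside* a sampled grid.

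Two obstacles stand in our way. First, for a hypothesis judged only by its own observed mistakes, the worst-case tail behind the earlier bound really is quadratic in $L$. We therefore combine hypotheses, using a different combination at each unsurveyed vertex. Second, the mistakes may be concentrated on a few vertices, which the sample can miss or overrepresent. We limit the influence of each survey, and then use the fact that a pair can be predicted from either endpoint.

Section 2 fixes notation. Section 3 proves the confidence bound and a matching lower bound. Section 4 uses a separate argument to treat VC classes and to sharpen the leading constant. Section 5 discusses what remains open.

## 2 Notation

Let $\Gamma_n$ be the set of graphs on a known vertex set $V$ of size $n$, viewed as symmetric functions $V^2\to\{0,1\}$ that vanish on the diagonal. The true graph is $G$. The surveyed set $S$ has size $m\ge1$ and is presented in uniformly random order. Let $T(H,G)$ be the number of unordered pairs on which $H$ and $G$ differ, and $\hat T_S(H,G)$ the number of these that meet $S$.

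Fix a probability distribution $p$ on $\Gamma_n$ and $\delta\in(0,1/e]$. Write $L(H)=\ln(1/p(H))$, $\lambda=\ln(1/\delta)$, and
$$R(L)=\frac{n^2}{m^2}\Big(L+\lambda\min\{m,L+\lambda\}\Big).$$

Let $D_H(u)=|\{v:H(u,v)\ne G(u,v)\}|$. The *trimmed* count $\tilde T_S(H,G)$ is half the sum of the numbers $D_H(s)$, $s\in S$, after the $\lfloor\lambda\rfloor$ largest are discarded. Thus $\tilde T_S\le\hat T_S$. Our bound is the observable quantity
$$B(S)=\min_H\Big\{\frac nm\tilde T_S(H,G)+R(L(H))\Big\}.$$
We also evaluate $B$ on subsets of $S$, keeping $m$ fixed. It is monotone under inclusion.

Let $T_{max}(t,\eta)$ be the largest number of edges in a graph for which, with probability at least $\eta$, at most $t$ edges meet $S$. Theorem 1 of Hanneke and Xing (2009) states that with probability $\ge1-\delta$, every $H$ has $T(H,G)\le T_{max}(\hat T_S(H,G),\delta p(H))$.

The letters $C,c$ denote positive absolute constants, and $x\lesssim y$ means $x\le Cy$. We use the Gibbs variational formula: for a distribution $w$ and a real function $z$,
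$$-\ln\mathbb E_we^{-z}=\min_Q\{\mathrm{KL}(Q\|w)+\mathbb E_Qz\}.\tag{1}$$

We also use a standard martingale bound. If $Y_1,\dots,Y_k\in[0,\tau]$ are adapted and have conditional means $y_i$, then each of
$$\sum y_i\le2\sum Y_i+2\nu\tau,\tag{2}$$
$$\sum Y_i\le2\sum y_i+\nu\tau\tag{3}$$
holds with probability $\ge1-e^{-\nu}$. Indeed, by convexity $e^{(y_i/2-Y_i)/\tau}$ and $e^{(Y_i-2y_i)/\tau}$ have conditional means at most 1, and Markov's inequality applies to their products.

Finally, if $m\le n/2$ and $|U|\le n/4$, then
$$\Pr\{S\cap U=\varnothing\}\ge(1-2|U|/n)^m\ge e^{-4|U|m/n}.\tag{4}$$

## 3 Confidence Bounds Linear in the Description Length

**Theorem 1.** *There is an algorithm, depending on $p$ and $\delta$, whose output $\hat G$ has the following property. For any $G\in\Gamma_n$ and $1\le m\le n$, with probability $\ge1-\delta$,*
$$T(\hat G,G)\le C\,B(S).$$
*In particular, on this event,*
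$$\forall H\in\Gamma_n,\quad T(\hat G,G)\le C\left(\frac nm\hat T_S(H,G)+\frac{n^2}{m^2}\Big(L(H)+\lambda\min\{m,L(H)+\lambda\}\Big)\right).$$

The algorithm is deterministic given the ordered sample, and uses $O(mn^2|\mathrm{supp}\,p|)$ real operations. We postpone the proof to record some consequences. The theorem gives two-sided intervals for *all* graphs, even those of prior probability zero. Their common width is at most a constant times the earlier bound for the *best* graph.

**Corollary 1.**

*(i) With probability $\ge1-\delta$, every $G'\in\Gamma_n$ has $|T(G',G)-T(G',\hat G)|\le\min\{n^2,CB(S)\}$.*

*(ii) If $n\ge8m$, then always $\min\{n^2,B(S)\}\lesssim\min_HT_{max}(\hat T_S(H,G),\delta p(H))$.*

*(iii) With probability $\ge1-\delta$, $B(S)\le\min_H\{8T(H,G)+R(L(H))\}$.*

*Proof of Corollary 1.* Part (i) is the triangle inequality.

For (ii), let $K\ge1$ and let $t\ge0$ be an integer. By Markov's inequality, a graph with at most $nt/(4m)$ edges has at most $t$ of them meeting $S$, with probability $\ge1/2$. By (4), a clique on $\lfloor\frac n4\min\{1,K/m\}\rfloor\ge2$ vertices is missed with probability $\ge e^{-K}$. Hence
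$$T_{max}(t,e^{-K})\gtrsim\min\{n^2,\ nt/m+(nK/m)^2\}.\tag{5}$$
Now take $K=L(H)+\lambda$, and note that $R(L(H))\le(nK/m)^2$.

For (iii), fix the minimizing $H$. We may assume $T(H,G)>0$. Put $\theta=2e^2mT(H,G)/(n\lambda)$ and $Y=\sum_{s\in S}\min\{1,D_H(s)/\theta\}$, so that $\mathbb EY\le\lambda/e^2$. The Chernoff bound, which is valid without replacement (Hoeffding, 1963), gives $\Pr\{Y\ge\lambda\}\le(e\mathbb EY/\lambda)^\lambda\le\delta$. If $Y<\lambda$, all degrees exceeding $\theta$ are discarded, so $\tilde T_S(H,G)\le\lambda\theta/2\le8mT(H,G)/n$. □

### 3.1 Proof of the Bound

We first suppose that the size of the bound is given in advance, through parameters $1\le\nu\le\tau$. The method in Figure 1 uses $2k$ consecutive surveys $a_1,\dots,a_k,b_1,\dots,b_k$, and the truncated degrees
$$d_H(u)=\min\{\tau,\tfrac knD_H(u)\}.$$

Its first step learns a prior by exponential weights, as is done across tasks in lifelong learning (Alquier et al., 2017). Its second step adapts Weighted Majority (Littlestone & Warmuth, 1994). Its third step assigns each edge to its endpoint of lower degree, a device of Chiba and Nishizeki (1985). The observation that a few exceptional vertices span few pairs also underlies average degree estimation (Feige, 2006).

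> **1.** For $i=1,\dots,k$, let $w_i(H)\propto p(H)\exp(-\sum_{i'<i}d_H(a_{i'}))$, and let $\bar w=\frac1k\sum_iw_i$. Let $V_1$ be the set of vertices unsurveyed after $a_k$. Give each $u\in V_1$ its own weights $W_u=\bar w$ and a counter equal to 0.
>
> **2.** For $j=1,\dots,k$:
>
> - For $u\in V_1$ and $v\in V$, let $F_j(u,v)$ be the $W_u$-weighted majority of the values $H(u,v)$. Define $c_j(v)=\frac kn|\{u\in V_1:F_j(u,v)\ne G(u,v)\}|$.
> - Survey $b_j$, which reveals $c_j(b_j)$. Set $\gamma_j=\min\{1,\tau/c_j(b_j)\}$.
> - For each $u$ with $F_j(u,b_j)\ne G(u,b_j)$, add $\gamma_j$ to its counter, and multiply $W_u(H)$ by $e^{-\gamma_j}$ for every $H$ with $H(u,b_j)\ne G(u,b_j)$. The first time its counter is at least $\tau$, reset $W_u$ to $p$.
>
> **3.** Let $F$ be the majority vote of $F_1,\dots,F_k$, and let $V_2$ be the set of vertices still unsurveyed. Let $J$ be the graph on $V_2$ that joins $u$ and $v$ when $F(u,v)\ne F(v,u)$. For each pair in $V_2$, name its endpoints so that $\deg_Jv\le\deg_Ju$, and predict $F(u,v)$. Copy all observed pairs.

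Figure 1: Network completion at a given scale. Ties are broken by any fixed rule.

Call $H$ a *witness* if
$$L(H)\le\nu\tau,\qquad\min\{k,L(H)\}\le\tau,\qquad\sum_{i=1}^k\big(d_H(a_i)+d_H(b_i)\big)\le\nu\tau.$$

**Lemma 1.** *Condition on any surveys preceding $a_1$, and suppose $|V_2|\ge n/2$. With probability $\ge1-3e^{-\nu}$, either there is no witness or the method in Figure 1 makes at most $C\nu\tau n^2/k^2$ mistakes.*

*Proof of Lemma 1.* Each survey is uniform on the currently unsurveyed set $V'$. So the conditional mean of a function $g\ge0$ at that survey lies between $\frac1n\sum_{V'}g$ and $\frac2n\sum_Vg$. We apply (2) twice and (3) once, to sequences defined without reference to a witness. Suppose all three inequalities hold and $H^*$ is a witness.

*The learned prior.* Define
$$g_i(u)=-\ln\mathbb E_{w_i}e^{-d_H(u)}\in[0,\tau],\qquad g(u)=-\ln\mathbb E_{\bar w}e^{-d_H(u)}.$$
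The sum $\sum_ig_i(a_i)$ telescopes to $-\ln\mathbb E_p\exp(-\sum_id_H(a_i))$, which is at most $2\nu\tau$ because of $H^*$. Convexity gives $g\le\frac1k\sum_ig_i$. Therefore (2) implies
$$\frac kn\sum_{u\in V_1}g(u)\le6\nu\tau.\tag{6}$$

By (1), there are distributions $Q_u$ with $g(u)=\mathrm{KL}(Q_u\|\bar w)+\mathbb E_{Q_u}d_H(u)$. Set
$$c^*(v)=\frac kn\sum_{u\in V_1}Q_u\{H:d_H(u)<\tau,\ H(u,v)\ne G(u,v)\}.$$
This function is determined before $b_1$ is drawn, and $\sum_vc^*(v)\le\sum_{u\in V_1}g(u)$. By (3) and (6),
$$\sum_j\min\{\tau,c^*(b_j)\}\le25\nu\tau.\tag{7}$$

*Before the resets.* Let $M_u$ be the increase in the counter of $u$ up to and including its reset round, or over all rounds if it never resets. Let $e^{-z_u(H)}$ be the product of the factors applied to $W_u(H)$ in this period. Then $z_u(H)\le M_u\le\tau+1\le2\tau$.

An update multiplies at least half of the total weight by $e^{-\gamma_j}$. It thus multiplies the total by at most $(1+e^{-\gamma_j})/2\le e^{-\gamma_j/4}$. Using (1),
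$$\frac{M_u}4\le\mathrm{KL}(Q_u\|\bar w)+\mathbb E_{Q_u}z_u(H)\le2g(u)+\mathbb E_{Q_u}\big[z_u(H)\mathbf 1\{d_H(u)<\tau\}\big].$$
The last step uses $z_u(H)\le2d_H(u)$ when $d_H(u)=\tau$.

Sum the final expectation over $u$ and multiply by $k/n$. Round $j$ contributes at most $c^*(b_j)$. It also contributes at most $\gamma_jc_j(b_j)\le\tau$, since only vertices that err are updated. So (6) and (7) give
$$\frac kn\sum_uM_u\le4(12+25)\nu\tau=148\nu\tau.$$
In particular, at most $148\nu n/k$ vertices reset.

*After the resets.* Define $M'_u$ and $z'_u$ in the same way for the rounds after the reset, taking them to be zero if there is none. The same weight argument gives
$$M'_u\le\min\{k,\ 4L(H^*)+4z'_u(H^*)\}\le4\tau+4z'_u(H^*).$$
Round $j$ contributes at most $\min\{\tau,\frac knD_{H^*}(b_j)\}=d_{H^*}(b_j)$ to $\frac kn\sum_uz'_u(H^*)$. Summing over the vertices that reset, we get $\frac kn\sum_uM'_u\le596\nu\tau$. Consequently,
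$$\sum_j\min\{\tau,c_j(b_j)\}=\frac kn\sum_u(M_u+M'_u)\le744\nu\tau.$$
The function $c_j$ is determined before $b_j$ is drawn, so (2) yields
$$\frac1n\sum_j\sum_{v\in V_2}\min\{\tau,c_j(v)\}\lesssim\nu\tau.\tag{8}$$

*The majority vote.* Define $c(v)$ from $F$ as $c_j(v)$ was defined from $F_j$. Then
$$\min\{\tau,c(v)\}\le\frac4k\sum_j\min\{\tau,c_j(v)\}.$$
This is immediate if at least $k/4$ indices have $c_j(v)>\tau$. Otherwise, each mistake of $F(\cdot,v)$ is shared by at least $k/4$ indices with $c_j(v)\le\tau$, and the inequality again follows.

Let $U=\{v\in V_2:c(v)>\tau\}$. Call an ordered pair $(u,v)\in V_2\times(V_2\setminus U)$ *bad* if $F(u,v)\ne G(u,v)$, and let $\beta$ be the number of bad pairs. By (8),
$$|U|\lesssim\nu n/k,\qquad\beta\lesssim\nu\tau n^2/k^2.$$

*The choice of endpoint.* Every edge of $J$ inside $V_2\setminus U$ has a bad ordering, so there are at most $\beta$ such edges. Put $A=|U|+\sqrt{2\beta}$. At most $\sqrt{2\beta}$ vertices outside $U$ have degree above $A$, and so at most $A$ vertices do in all. It follows that each vertex is the designated lower endpoint of at most $A$ edges of $J$.

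A mispredicted pair either has a bad ordering, or lies inside $U$, or is an edge of $J$ whose lower endpoint is in $U$. The number of mistakes is therefore at most
$$\beta+|U|^2/2+|U|A\le2\beta+2|U|^2.$$
Since $\nu\le\tau$, this proves the lemma. □

It remains to choose the scale from the data. A union bound over all scales would cost an extra factor, so we let earlier surveys set the scale for later ones.

*Proof of Theorem 1.* We always have $B\ge n^2/m^2$. If $m<8$ or $\lambda>m$, then $B(S)\gtrsim n^2$ and any output will do. Otherwise, let $2^s$ be the largest power of two not exceeding $m/2$, and let $S_r$ consist of the first $2^{s-r}$ surveys. For $0\le r\le s-2$, run Figure 1 on $S_r\setminus S_{r+1}$ with
$$k_r=2^{s-r-2},\quad\Lambda_r=\frac{8m^2}{n^2}B(S_{r+1}),\quad\nu_r=(r+3)\lambda,\quad\tau_r=\frac{(r+3)\Lambda_r}\lambda.$$
These parameters depend only on earlier surveys, and $\Lambda_r\ge\lambda^2$ ensures $\nu_r\le\tau_r$. Since $\sum_r3e^{-\nu_r}\le\delta$, the conclusion of Lemma 1 holds for all runs with probability $\ge1-\delta$.

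Call $r$ *stable* if $B(S_r)\le8B(S_{r+1})$. If no $r$ is stable, then $B(S)\ge8^{s-1}n^2/m^2\ge n^2/64$, and again any output will do. Otherwise, output the result of the run with the smallest stable $r$. For this $r$ we have $B(S_{r+1})\le B(S_r)\le8^{-r}B(S)$.

By stability, the graph $H$ attaining $B(S_r)$ satisfies
$$\frac mn\tilde T_{S_r}(H,G)+L(H)+\lambda\min\{m,L(H)+\lambda\}\le\Lambda_r.$$
This gives the first two conditions on a witness. The third holds because
$$\sum_{x\in S_r}d_H(x)\le\lambda\tau_r+\frac{2k_r}n\tilde T_{S_r}(H,G)\le(r+4)\Lambda_r\le\nu_r\tau_r.$$
As $k_r\ge2^{-r}m/16$, Lemma 1 gives
$$T(\hat G,G)\lesssim(r+3)^2\,4^rB(S_{r+1})\le(r+3)^2\,2^{-r}B(S)\lesssim B(S).\qquad\square$$

### 3.2 A Matching Lower Bound

None of the terms in Theorem 1 can be improved by more than a constant factor, including the product of $L$ and $\lambda$.

**Theorem 2.** *Let $n\ge200m$ and $L\ge1$, and let $t\ge0$ be an integer. There is a class $\mathcal H\subseteq\Gamma_n$ with $|\mathcal H|\le2^L$ for which the following holds. For every randomized algorithm there is a graph $G$ such that, with probability greater than $\delta$,*
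$$\min_{H\in\mathcal H}\hat T_S(H,G)\le t\quad\text{and}\quad T(\hat G,G)\ge c\min\Big\{n^2,\ \frac nmt+R(L)\Big\}.$$
*Moreover, $\min_{H\in\mathcal H}T(H,G)\le nt/m$, so that $G\in\mathcal H$ when $t=0$.*

*Proof of Theorem 2.* Consider a family of disjoint sets of pairs, called *cells*, of equal size and total size $N$. Form $G$ by including each whole cell independently with probability $1/2$. Call a cell *hidden* if none of its pairs meets $S$. Given the observations and the output, the hidden cells are still independent fair coins. The number of mistakes on them is therefore symmetric about half their total size. So whenever at least half of the cells are hidden, there are at least $N/4$ mistakes with conditional probability $\ge1/2$.

Take disjoint vertex sets $A_1,\dots,A_{2m}$, each of size $\lfloor n/(100m)\rfloor\ge2$. Let $U$ be the union of the first $\min\{m,\lfloor\lambda\rfloor\}$ of them. We use four families.

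| Family | Cells | Order of $N$ |
|---|---|---|
| (a) | one cell, containing all pairs inside $U$ | $(n/m)^2\min\{m,\lambda\}^2$ |
| (b) | $U\times A_{m+i}$, for $i\le\min\{m,\lfloor L\rfloor\}$ | $(n/m)^2\min\{m,\lambda\}\min\{m,L\}$ |
| (c) | $\min\{m^2,\lfloor L\rfloor\}$ of the sets $A_i\times A_{m+j}$, $i,j\le m$ | $(n/m)^2\min\{m^2,L\}$ |
| (d) | $\min\{\binom n2,\lfloor nt/(100m)\rfloor\}$ single pairs | $\min\{n^2,nt/m\}$ |

By (4), $S$ misses $U$ with probability $\ge e^{-\lambda/25}$. Given this, it hits each $A_{m+i}$ with probability $\le1/99$. A cell in (c) fails to be hidden with probability $\le1/50$. In (d), the expected number of cells meeting $S$ is at most $\min\{t/50,N/100\}$.

By Markov's inequality, in each family the following has probability at least $0.96e^{-\lambda/25}>2\delta$: at least half of the cells are hidden, and in (d) at most $t$ cells meet $S$.

Let $\mathcal H$ consist of all unions of cells in whichever of (a)–(c) has the largest $N$. It contains the empty graph. Draw $G$ from that family, or from (d) if its $N$ is larger still. In the latter case the empty graph serves as $H$. The largest of the four values of $N$ has the required order, and averaging over $G$ gives a fixed graph with the stated property. □

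### 3.3 An Example

Fix $\delta$ and $q\ge2$. Let $p$ be uniform on the graphs in which adjacency depends only on the groups of the endpoints, under some unknown division of $V$ into $q$ groups. Then $L$ has order $n$. By (5), the earlier bound has order $n^2$ for every $m\le n/8$, even with no observed mistakes. Theorem 1 bounds the fraction of mistakes by a constant times
$$\min_{H:\,p(H)>0}\frac{\hat T_S(H,G)}{mn}+\frac n{m^2},$$
and the second term vanishes as soon as $m/\sqrt n\to\infty$.

## 4 Learning with Leave-One-Out Rules

We now give two further guarantees, whose proofs do not depend on Section 3. The VC dimension of a class of graphs is that of its edge sets, as subsets of the vertex pairs.

**Theorem 3.** *If $\mathcal H\subseteq\Gamma_n$ has VC dimension at most $d$, there is a randomized algorithm such that, for every $G\in\mathcal H$, with probability $\ge1-\delta$, $T(\hat G,G)\le CR(d)$.*

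By Theorem 2 with $t=0$, this is optimal in the worst case over such classes, for $d\ge1$ and $n\ge200m$. The distance threshold graphs in the simulation of Hanneke and Xing (2009) have $d=1$. For them, the factor $(\ln n+\lambda)^2$ becomes $\lambda^2$.

**Theorem 4.** *For any $p$ and $\epsilon\in(0,1]$, there is a randomized algorithm such that, for every $G\in\Gamma_n$, with probability $\ge1-\delta$,*
$$T(\hat G,G)\le\min_H\Big\{(1+\epsilon)T(H,G)+\frac C\epsilon R(L(H))\Big\}.$$

For a class of size $e^L$ with $L\ge1$ and fixed $\delta$, optimizing $\epsilon$ gives an excess error rate of $O(\sqrt L/m)$, with no assumption on $G$.

Both theorems are trivial unless $m\ge8$ and $\lambda\le m$, so we assume this. From $S$ we can simulate independent uniform vertices $X_1,\dots,X_m$. If $j$ distinct vertices have appeared so far, we repeat a uniformly chosen one with probability $j/n$, and otherwise take the next member of $S$.

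An *array* $Z$ assigns a number $Z_{ij}(x)$ to each tuple $x\in V^s$, $s\ge2$, and each unordered pair of distinct indices. We require that permuting $x$ permutes the indices accordingly. Let $\bar Z(u,v)$ be the average of
$$Z_{k+1,k+2}(X_{\pi(1)},\dots,X_{\pi(k)},u,v)$$
over permutations $\pi$ of $\{1,\dots,m\}$ and integers $k\in[m/4,m/2]$. Let $\langle Z\rangle$ be the average of $\bar Z$ over $V^2$.

A *leave-one-out rule* is an array $h$ with values in $[0,1]$, where $h_{ij}(x)$ is computed from $x$ and the labels $G(x_{i'},x_{j'})$ of the other index pairs. The learner can compute $\bar h$, because in the tuple above every other index pair involves a surveyed vertex.

A rule with total loss at most $d$ on every tuple thus has expected error $O(d/m^2)$, by the usual symmetry argument. The work lies in obtaining high probability. Aden-Ali et al. (2023) achieve this for independent examples by averaging over sample sizes. The next lemma, proved in Appendix A, does so for pairs.

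**Lemma 2.** *Fix $H\in\Gamma_n$, $K\ge\lambda$ and $\epsilon\in(0,1]$. Let $\ell=|H-G|$, $\ell_{ij}=\ell(x_i,x_j)$ and $\eta=2T(H,G)/n^2$. For $\omega\in[0,2]^s$, put*
$$N=\sum_{i<j}\omega_i\omega_j\ell_{ij},\qquad\Omega=\sum_i(\omega_i-1)^2.$$
*Suppose that for all $s,x,\omega$, an array $Z$ satisfies $-\ell_{ij}\le Z_{ij}\le1$ and*
$$\Big|\sum_{i<j}\omega_i\omega_jZ_{ij}\Big|\lesssim\epsilon N+\frac{K+\Omega}\epsilon,\tag{9}$$
*and, whenever $\omega_s=0$,*
$$\Big|\sum_{j<s}\omega_jZ_{js}\Big|\lesssim\epsilon\sum_{j<s}\omega_j\ell_{js}+\frac{\epsilon N}\lambda+\frac{K+\Omega}\epsilon.\tag{10}$$
*Then with probability $\ge1-\delta$,*
$$\langle Z\rangle\lesssim\epsilon\eta+\frac{K+\lambda\min\{m,K\}}{\epsilon m^2}.\tag{11}$$

*Proof of Theorem 3.* We use the one-inclusion theorem (Haussler et al., 1994). For any finite set of binary vectors of VC dimension at most $d$, it gives a way to predict each coordinate from the others that errs on at most $d$ coordinates of each vector in the set.

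Apply this to the vectors $(H(x_i,x_j))_{i<j}$, $H\in\mathcal H$, and average over permutations of $x$ to obtain a leave-one-out rule $h$. The array $Z_{ij}=|h_{ij}-G(x_i,x_j)|$ is nonnegative and sums to at most $d$. So Lemma 2 applies with $H=G$, $\epsilon=1$ and $K=d+\lambda$. Predicting an edge when $\bar h\ge1/2$ makes at most $n^2\langle Z\rangle\lesssim R(d)$ mistakes. □

Theorem 4 requires a different rule, which is constructed in Appendix B.

## 5 Conclusions

When $n\ge200m$, the best possible worst-case guarantee on the fraction of mistakes has order
$$\min\Big\{1,\ \frac t{mn}+\frac{L+\lambda\min\{m,L+\lambda\}}{m^2}\Big\},$$
where $t$ is the number of observed mistakes of a hypothesis with description length $L$. At fixed confidence and $t=0$, this is the rate that $m^2$ independent pairs would give. Confidence is more expensive than under independent sampling, because missing one small set of vertices can hide many parameters at once.

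The constants in our proofs are large and have not been optimized, so the earlier bound can be numerically smaller when $L$ is small. We have not determined the best dependence on $\epsilon$ in Theorem 4. Efficient algorithms for structured priors with exponentially large support also remain to be found.

## A Proof of Lemma 2

*Proof.* We condition on the failure event and measure the change of distribution by relative entropy, following an idea of Marton (1986). The telescoping of mutual information below is familiar from Raghavendra and Tan (2012).

Let $f$ be any symmetric density on $V^m$, relative to the uniform distribution, with $1/2\le f\le1/\delta$. It suffices to bound $|\mathbb E_f\langle Z\rangle|$ by a constant times the right side of (11). Indeed, suppose the symmetric event $\mathcal E=\{\langle Z\rangle>b\}$ has probability above $\delta$. Then $f=\frac12+\mathbf 1_{\mathcal E}/(2\Pr\mathcal E)$ and the constant density 1 are both admissible, and
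$$b<\mathbb E[\langle Z\rangle\mid\mathcal E]=2\mathbb E_f\langle Z\rangle-\mathbb E_1\langle Z\rangle.$$
From now on, $\mathbb E$ refers to $X\sim f$ and independent uniform vertices $u,v$.

*Entropy estimates.* Let $f_k$ be the density of $X_{1:k}=(X_1,\dots,X_k)$. For $x\in V^k$, put
$$q(u|x)=\frac{f_{k+1}(x,u)}{f_k(x)},\qquad\kappa(x)=\mathbb E_u[q(u|x)\ln q(u|x)].$$
Given $X_{1:k}=x$, the remaining coordinates are exchangeable and have joint density at most $2/\delta$. Relative entropy to a product measure is superadditive, and it dominates squared Hellinger distance. So for $k\le3m/4$ and every $x$,
$$\mathbb E_u\big(\sqrt{q(u|x)}-1\big)^2\le\kappa(x)\le\frac{\ln(2/\delta)}{m-k}\lesssim\frac\lambda m.\tag{12}$$

Define $\alpha(u|x)=\min\{1,2q(u|x)\}$ and $\omega_i(x)=\min\{2,1/q(x_i|x_{-i})\}$, where $x_{-i}$ omits $x_i$. Write $N(x)$ and $\Omega(x)$ for the quantities in the lemma with these weights. Both $1-\min\{1,2q\}$ and $q(\min\{2,1/q\}-1)^2$ are at most $C(\sqrt q-1)^2$. Hence (12) gives, for tuples of length $s\le3m/4$,
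$$\max_x\mathbb E_u[1-\alpha(u|x)]\lesssim\lambda/m,\qquad\mathbb E\,\Omega(X_{1:s})\lesssim\lambda.\tag{13}$$

Fix $k\le m/2$ and let $x=X_{1:k}$. Abbreviate $q_u=q(u|x)$, $\alpha_u=\alpha(u|x)$ and $q_{uv}=f_{k+2}(x,u,v)/f_k(x)$. Let $\Delta=|\sqrt{q_{uv}}-\sqrt{q_uq_v}|$. Then
$$\mathbb E\Delta^2\le I_k:=\mathbb E\Big[q_{uv}\ln\frac{q_{uv}}{q_uq_v}\Big]=\mathbb E\kappa(X_{1:k+1})-\mathbb E\kappa(X_{1:k}).$$
By telescoping and (12), the averages of $I_k$ and $I_{k-1}$ over $k\in[m/4,m/2]$ are $O(\lambda/m^2)$.

*A change of measure.* Define
$$J=q_{uv}\,\omega_{k+1}(x,u,v)\,\omega_{k+2}(x,u,v),\qquad J'=q_v\,\omega_{k+1}(x,v)\big(1-\alpha(u|x,v)\big).$$
With $\rho=q_{uv}/(q_uq_v)$, these are
$$J=\rho^{-1}\min\{1,2\rho q_u\}\min\{1,2\rho q_v\},\qquad J'=\alpha_v\big(1-\min\{1,2\rho q_u\}\big).$$
We claim that
$$|J-\alpha_u\alpha_v|+|J'-\alpha_v(1-\alpha_u)|\lesssim\Delta+\Delta^2.\tag{14}$$

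The ratio $\min\{1,2\rho q_u\}/\alpha_u$ lies between 1 and $\rho$. So the second difference is at most $\alpha_u\alpha_v|\rho-1|$, and $J/(\alpha_u\alpha_v)$ lies between $\rho$ and $1/\rho$. If $\rho\in[1/2,2]$, both differences are at most
$$2\alpha_u\alpha_v|\rho-1|\le4\sqrt{q_uq_v}\,|\rho-1|\lesssim\Delta.$$
Otherwise we use $J\le4q_{uv}$ and $\alpha_u\alpha_v\le4q_uq_v$ to bound both by $4(1+\rho)q_uq_v\lesssim\Delta^2$. This proves (14).

Write $Z=Z_{k+1,k+2}(x,u,v)$, which is symmetric in $u$ and $v$. Multiply it by
$$1=\alpha_u\alpha_v+\alpha_v(1-\alpha_u)+\alpha_u(1-\alpha_v)+(1-\alpha_u)(1-\alpha_v).$$
By (13), (14), $|Z|\le1$ and the arithmetic–geometric mean inequality,
$$|\mathbb EZ|\le|\mathbb EJZ|+2|\mathbb EJ'Z|+\frac\epsilon2\mathbb E|Z|+C\Big(\frac{I_k}\epsilon+\frac{\lambda^2}{m^2}\Big).$$
Since $Z\ge-\ell(u,v)$, we have $\mathbb E|Z|\le\mathbb EZ+2\eta$. Rearranging,
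$$|\mathbb EZ|\lesssim|\mathbb EJZ|+|\mathbb EJ'Z|+\epsilon\eta+\frac{I_k}\epsilon+\frac{\lambda^2}{m^2}.\tag{15}$$

*The term in $J$.* By exchangeability and (14),
$$\mathbb EN(X_{1:k+2})=\binom{k+2}2\mathbb E[J\ell(u,v)]\lesssim m^2(\eta+I_k).\tag{16}$$
In the same way, $\binom{k+2}2\mathbb EJZ$ is the expectation of $\sum_{i<j}\omega_i\omega_jZ_{ij}$ on the tuple $X_{1:k+2}$. For $k\in[m/4,m/2]$, inequalities (9), (13) and (16) therefore give
$$|\mathbb EJZ|\lesssim\epsilon(\eta+I_k)+\frac K{\epsilon m^2}.$$

*The term in $J'$.* With $y=X_{1:k+1}$, exchangeability gives
$$\mathbb EJ'Z=\frac1{k+1}\mathbb E\Big[\big(1-\alpha(u|y)\big)\sum_{j\le k+1}\omega_j(y)Z_{j,k+2}(y,u)\Big].$$
The same identity holds with $\ell$ in place of $Z$. By (13), $|\mathbb EJ'Z|\lesssim\lambda/m$.

Alternatively, apply (10) to the tuple $(y,u)$ with weights $(\omega(y),0)$. Using $0\le J'\le1$, the pointwise bound in (13), and (16) at $k-1$, we get
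$$|\mathbb EJ'Z|\lesssim\epsilon\,\mathbb E[J'\ell(u,v)]+\frac\lambda{m^2}\Big(\frac\epsilon\lambda\mathbb EN(y)+\frac{K+1+\mathbb E\,\Omega(y)}\epsilon\Big)\lesssim\epsilon(\eta+I_{k-1})+\frac{\lambda K}{\epsilon m^2}.$$

Use the first of these two bounds if $K>m$, and the second otherwise. Substitute into (15) and average over $k$. Since $\lambda\le\min\{m,K\}$, the result is the required bound on $|\mathbb E_f\langle Z\rangle|$. □

## B Proof of Theorem 4

*Proof.* The rule combines the multiplicative update of Cesa-Bianchi et al. (2007) with defensive forecasting (Vovk et al., 2005).

Fix $x\in V^s$, write $H_{ij}=H(x_i,x_j)$, and let $\beta=\epsilon/4$. Let $\Pi$ be the joint law of the following independent variables:

- $\sigma$, uniform on $\{-1,0,1\}$;
- $\zeta_1,\dots,\zeta_s$, uniform on $\{0,1\}$;
- $\xi_1,\dots,\xi_s$, equal to each of $\pm1$ with probability $1/(2\lambda)$, and to 0 otherwise.

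Set $\theta_{ij}=\beta\zeta_i\zeta_j\sigma$ if $\sigma\ne0$, and $\theta_{ij}=\beta\zeta_i\zeta_j(\xi_i+\xi_j)$ if $\sigma=0$. Thus $|\theta_{ij}|\le1/2$.

Maintain weights $W$ on tuples $(H,\sigma,\zeta,\xi)$, initially $p\times\Pi$, and visit the index pairs in some order. At the pair $ij$, let $\phi(a)=\sum W\theta_{ij}(H_{ij}-a)$, and use the first case that applies.

1. If $\phi(0)\le0$, predict $h_{ij}=0$ and put $Z_{ij}(H)=G_{ij}H_{ij}$.
2. If $\phi(1)\ge0$, predict $h_{ij}=1$ and put $Z_{ij}(H)=(1-G_{ij})(1-H_{ij})$.
3. Otherwise, predict the root $h_{ij}\in(0,1)$ of $\phi$ and put $Z_{ij}(H)=(2G_{ij}-1)(H_{ij}-h_{ij})$.

Then multiply each weight by $1+\theta_{ij}Z_{ij}(H)$. The prediction uses only labels of earlier pairs. In every case, with $\ell_{ij}=|H_{ij}-G_{ij}|$,
$$|h_{ij}-G_{ij}|-\ell_{ij}=(2G_{ij}-1)(H_{ij}-h_{ij})\le Z_{ij}(H)\le1.\tag{17}$$
The total weight changes by $G_{ij}\phi(0)$, $-(1-G_{ij})\phi(1)$ or 0 in the three cases, so it never exceeds 1.

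Fix $H$. We have shown that $p(H)\,\mathbb E_\Pi\prod_{i<j}(1+\theta_{ij}Z_{ij})\le1$. By (17), $Z_{ij}^2\le|Z_{ij}|\le Z_{ij}+2\ell_{ij}$. Apply (1) and the bound $\ln(1+y)\ge y-y^2$ for $|y|\le1/2$. For every law $Q$ of $(\sigma,\zeta,\xi)$, this gives
$$\sum_{i<j}\mathbb E_Q[\theta_{ij}]Z_{ij}\le\sum_{i<j}\mathbb E_Q[\theta_{ij}^2](Z_{ij}+2\ell_{ij})+L(H)+\mathrm{KL}(Q\|\Pi).\tag{18}$$

Now average $h$ and $Z$ over all orders of the pairs. Both (17) and (18) are affine in these quantities, so they remain true. Since $\Pi$ is invariant under permutations of the indices, $h$ is now a leave-one-out rule and $Z$ is an array. We check the hypotheses of Lemma 2 with $K=L(H)+\lambda$. Write $\Sigma=\sum_{i<j}\omega_i\omega_jZ_{ij}$.

For (9), take the product law $Q$ that fixes $\sigma$ at either sign, gives $\zeta_i$ mean $\omega_i/2$, and leaves $\xi$ unchanged. The relative entropy of $\zeta_i$ is at most its chi-squared divergence, which is $(\omega_i-1)^2$. So (18) gives
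$$\frac\beta4|\Sigma|\le\frac{\beta^2}4(\Sigma+2N)+L(H)+\ln3+\Omega,$$
and (9) follows.

For (10), suppose $\omega_s=0$. Take the product law that fixes $\sigma=0$ and $\zeta_s=1$, and fixes $\xi_s$ at either sign. For $j<s$, it gives $\zeta_j$ mean $\omega_j/2$ and leaves $\xi_j$ unchanged. For distinct $i,j<s$,
$$\mathbb E_Q\theta_{js}=\pm\frac{\beta\omega_j}2,\quad\mathbb E_Q\theta_{js}^2\le\beta^2\omega_j,\quad\mathbb E_Q\theta_{ij}=0,\quad\mathbb E_Q\theta_{ij}^2=\frac{\beta^2\omega_i\omega_j}{2\lambda}.$$
With $\Sigma'=\sum_{j<s}\omega_jZ_{js}$, inequality (18) implies
$$\frac\beta2|\Sigma'|\le\beta^2\Big(\Sigma'+2\sum_{j<s}\omega_j\ell_{js}\Big)+\frac{\beta^2}{2\lambda}(\Sigma+2N)+L(H)+\ln(12\lambda)+\Omega.$$
Since $\beta\le1/4$, the term $\beta^2\Sigma'$ can be absorbed on the left. Bounding $\Sigma$ by (9) then gives (10).

Finally, include each pair $\{u,v\}$ in $\hat G$ independently with probability $\bar h(u,v)$. Let $\mu$ be the conditional mean of $T(\hat G,G)$ given $X$. By (17) and Lemma 2, with probability $\ge1-\delta$,
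$$\mu\le\frac{n^2}2(\eta+\langle Z\rangle)\le(1+C\epsilon)T(H,G)+\frac C\epsilon R(L(H)).$$
By Bernstein's inequality, with conditional probability $\ge1-\delta$,
$$T(\hat G,G)\le\mu+\sqrt{2\mu\lambda}+\lambda\le(1+\epsilon)\mu+2\lambda/\epsilon.$$
Note that $\lambda\le R(L(H))$. Running the construction with $\delta/2$ and a sufficiently small constant multiple of $\epsilon$ therefore proves the stated inequality for each fixed $H$. The algorithm does not depend on $H$, and the minimizer in Theorem 4 does not depend on the sample, so we may take $H$ to be that minimizer. □
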